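# Order-Optimal Low Rank Phase Retrieval by Reusing Measurement Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low Rank Phase Retrieval (LRPR) asks for an $n\times q$ matrix $X^*$ of rank $r$, given the magnitudes $y_k=|A_k'x_k^*|$ of $m$ Gaussian projections of each column. Existing guarantees take the matrices $A_k$ to be independent, because one common matrix would force $m\ge n$. The best of them needs $mq\gtrsim nr^2(r+\log(1/\epsilon))$ for accuracy $\epsilon$. We ask what happens between these extremes, when each $A_k$ is still standard Gaussian but some of its columns are shared by all $k$.

We show that sharing lets a polynomial-time algorithm reach the order of the parameter count. Well-conditioned matrices with Gaussian columns and rank up to $(n+q)^c$ are recovered from $mq\ge C((n+q)r+q\log(n+q))$ magnitudes. Every well-conditioned, right-incoherent matrix is recovered from $O(nr)$ magnitudes plus a per-column overhead of $(r\log(n+q))^{O(\log r)}$. Neither bound depends on $\epsilon$. The shared vectors are used to learn the row space before the column space, which reverses the order followed by earlier LRPR algorithms.

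## I. Introduction

Phase retrieval (PR) is the recovery of $x^*\in\mathbb R^n$ from the magnitudes $|a_i'x^*|$. For Gaussian $a_i$, order $n$ magnitudes are necessary and sufficient [5]. Fewer are needed per signal when many signals lie in one low-dimensional subspace. This is the LRPR problem. It was introduced in [2] and first solved provably by Nayer, Narayanamurthy and Vaswani [1].

Two designs are contrasted in [1]. If all signals are measured with the same vectors, nothing is learned outside the span of those vectors, so $m\ge n$ is needed. If every signal has its own independent vectors, $m\ll n$ becomes possible. The later guarantees [3], [4] also use the independent design.

This leaves open whether *some* repetition helps. A repeated vector explores no new direction of $\mathbb R^n$. However, it compares the signals with each other, and the cost of that comparison does not grow with $n$. We show that this information is enough to remove the excess factor $r^2$ from the known sample complexity.

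### A. Problem Setting and Notation

Let $X^*=[x_1^*,\dots,x_q^*]\in\mathbb R^{n\times q}$ have rank $r$. We observe
$$y_{ik}=|a_{ik}'x_k^*|,\qquad i\in[m],\ k\in[q],\qquad m=m_0+m_1. \tag{1}$$
The first $m_0$ vectors are *shared*: $a_{ik}=a_i$ for every $k$. The other $m_1$ are *private* to column $k$. All distinct vectors are independent $\mathcal N(0,I_n)$. Thus each column sees exactly the measurement distribution of [1], and the design is non-adaptive.

A zero column is visible from $y_k=0$, so we assume there is none. Put $u_k=x_k^*/\|x_k^*\|$, $\bar X=[u_1,\dots,u_q]$ and $G=\bar X'\bar X$. We assume that $r$ is known and that, for a known $\rho\ge2$,
$$\sigma_r(\bar X)^2\ge\lambda:=q/\rho . \tag{2}$$
Taking traces shows that $\rho\ge r$.

Condition (2) follows from the assumption of [1]. Suppose $X^*$ has condition number $\kappa$ and is right-incoherent with parameter $\mu$. Then $\max_k\|x_k^*\|^2\le\mu^2\|X^*\|^2r/q$, and $\bar X\bar X'\succeq X^*X^{*\prime}/\max_k\|x_k^*\|^2$. Hence $\rho=\max(2,\kappa^2\mu^2r)$ is admissible.

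Write $N=n+q\ge3$, $L=\log N$ and $\operatorname{dist}(x,z)=\min_\pm\|x\pm z\|$. A *basis matrix* has orthonormal columns, and $U^*$ is a basis matrix for the column space of $X^*$. We use $'$ for transpose, $\circ$ for the entrywise product, $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_{\max}$ for the largest absolute entry. The letters $c,C$ denote numerical constants. "Whp" means with failure probability at most $CN^{-C'}$, where $C'$ can be made any fixed number by adjusting the other constants.

An algorithm *recovers* $X^*$ if, from one set of measurements and for every $\epsilon>0$, it achieves $\operatorname{dist}(\hat x_k,x_k^*)\le\epsilon\|x_k^*\|$ for all $k$. It must use a number of arithmetic operations polynomial in $m,n,q$ and $\log(1/\epsilon)$.

### B. Our Contributions and their Significance and Novelty

Table I summarizes the results.

**Table I.** Sufficient values of $mq$, up to constants, for $r\ge2$ and bounded $\kappa,\mu$.

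| Result | Design | Signals | $mq$ |
|---|---|---|---|
| [1] | independent | incoherent | $(nr^4+qr+qL)\log\frac1\epsilon$ |
| [3] | independent | incoherent | $nr^3+(nr^2+qr+qL)\log\frac1\epsilon$ |
| **Thm. 2.2** | partly shared | Gaussian columns, $r\le N^c$ | $(n+q)r+qL$ |
| **Thm. 2.3** | partly shared | incoherent | $nr+q(rL)^{C\log r}$ |
| **Thm. 2.3**, fixed $t$ | partly shared | incoherent | $nr^{1+2/t}+q(rL)^{Ct}$ |
| **Cor. 2.4** | partly shared | incoherent, all correlated with one column | $nr+qr^4L^2$ |

*1) Significance.* A rank-$r$ matrix has $r(n+q-r)$ degrees of freedom. Theorem 2.2 matches this order for every aspect ratio, as long as $Nr/q\gtrsim L$. Theorem 2.3 matches it for all sufficiently tall incoherent matrices, for example when $q\le n^{0.99}$ and $r\le\exp(c\sqrt{\log n})$. To our knowledge, these are the first polynomial-time guarantees that are linear in $r$ for column-wise magnitudes with standard Gaussian $A_k$.

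*2) Novelty.* The proof has three new parts.

- We show that an approximate row space reduces LRPR to a problem solvable from $O(N\rho+qL)$ private measurements.
- We estimate signs of correlations from magnitudes without assuming that the nonzero correlations are bounded away from zero.
- For a general matrix, low-order moments determine these signs only locally. We use private measurements to construct a reference vector that connects the local estimates.

### C. Motivation for Sharing

In the imaging systems described in [1], each frame uses a subset of a fixed collection of cameras or pixels. Sharing corresponds to leaving a few of them on throughout. The matrices in these applications are also tall, with many more pixels than frames. We study the Gaussian idealization of this choice.

### D. Review of Related Work

*1) LRPR.* The best previous bound is from [3], and [4] obtains a comparable one with a faster algorithm. The discussion in [3] argues informally that non-convex methods cannot improve its dependence on $r$ for the independent design. The results of [14] concern measurements of the whole matrix rather than of single columns.

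*2) Shared measurements.* Learning the temporal factor from samples common to all frames is the navigator idea of dynamic MRI [7]. There the data are linear, and an SVD gives the row space. Magnitudes do not have rank $r$, and fitting the spatial factor to them is itself a PR problem.

*3) Designed vectors.* Polarization [8] and the constrained sensing vectors of [9] make PR easier by introducing linear relations among the vectors applied to one signal. In our design those vectors remain independent.

*4) Proof tools.* Recovering a symmetric matrix up to signs through its cycles comes from the principal minor assignment problem [10], [11]. The guarantee in [11] assumes a lower bound on the nonzero entries. For Gaussian magnitudes, [12] shows that triples of coordinates do not always suffice. We also use ball growing [13], the PhaseLift argument of Candès and Li [5], and the matrix inequality of [6]. Spectral methods with matrix-valued weights also occur in multi-index models [15].

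### E. Organization

Section II gives the algorithm and its guarantees. Section III proves the guarantees using four lemmas, whose proofs are in the Appendix. Section IV concludes.

## II. LRPR with Shared Vectors: Algorithm and Guarantee

### A. The Algorithm

*1) Main idea.* Take unit columns for illustration. The initialization in [1] averages estimates $Y_k$ of $u_ku_k'$. The signal eigenvalues of this average have order $1/r$, and its fluctuation has order $\sqrt{n/(mq)}$. This suggests that it needs $mq\gtrsim nr^2$.

Now suppose we know a matrix $B=[b_1,\dots,b_q]$ whose orthonormal rows span the row space of $X^*$. Then $\sum_kY_k\otimes b_kb_k'$ has a signal eigenvalue of order one and fluctuation of order $\sqrt{Nr/(mq)}$. So the row space is worth a factor of $r$.

The shared vectors carry this information, because $(a_i'x_k^*)_{k\le q}$ is a Gaussian vector with correlation matrix $G$. We need it in the following form.

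**Definition 2.1.** A *row-space estimate of accuracy $\delta$* consists of a matrix $\hat B\in\mathbb R^{r\times q}$ and scalars $s_k\in[\frac12\|x_k^*\|,2\|x_k^*\|]$ such that, for some unknown $\tilde V\in\mathbb R^{n\times r}$,
$$\operatorname{dist}(\tilde V\hat b_k,\ x_k^*/s_k)\le\delta\quad\text{for all }k .$$

*2) Details.* By *PhaseLift* with vectors $z_i$ we mean minimizing $\sum_i|z_i'Mz_i-y_i^2|$ over $M\succeq0$ and returning the top eigenvector, scaled by the square root of its eigenvalue.

**Algorithm 1.** Steps 2, 3 and 4 each use their own batch of private vectors. Every iteration of Step 5 reuses the batch of Step 4.

1. *Row space.* Compute a row-space estimate of accuracy $\delta_0=c/\sqrt{\rho^3L}$, as in Section III-B or III-C. Divide $y_k$ by $s_k$. Orthonormalize the rows of $\hat B$ to get $B$.

2. *Column space.* Over $nr\times nr$ matrices $\mathcal Z\succeq0$, solve
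$$\min\ \sum_{ik}|a_{ik}'Z_ka_{ik}-y_{ik}^2|,\qquad Z_k:=(I\otimes b_k)'\mathcal Z(I\otimes b_k). \tag{3}$$
Let $U_0$ contain the top $r$ eigenvectors of $\sum_kZ_k$.

3. *Coefficients.* For each $k$, run PhaseLift with the vectors $U_0'a_{ik}$ to get $p_k^0\in\mathbb R^r$. Put $P_0=[p_k^0]$ and $X_0=[x_k^0]=U_0P_0$.

4. *Signs.* Let $\chi_{ik}=\mathbb 1\{|a_{ik}'x_k^0|\ge\|x_k^0\|\}$. With $m$ the batch size, put
$$\mathcal A(H)=\big(\chi_{ik}a_{ik}'h_k/\sqrt m\big)_{ik},\qquad \tilde y=\big(\chi_{ik}\operatorname{sign}(a_{ik}'x_k^0)\,y_{ik}/\sqrt m\big)_{ik}.$$

5. *Refinement.* Starting from $V=0$ and $E=0$, repeatedly replace $(V,E)$ by the minimizer $(V^+,E^+)$ of
$$\|\tilde y-\mathcal A(X_0+VE+U_0E^++V^+P_0)\| \tag{4}$$
subject to $U_0'V^+=0$ and $\max_k\|e_k^+\|\le\delta_1:=C\rho\delta_0$, where $e_k^+$ is the $k$-th column of $E^+$. After $C\log(N/\epsilon)$ iterations, return $(U_0+V)(P_0+E)\operatorname{diag}(s_k)$.

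### B. Guarantee

**Theorem 2.2 (Gaussian columns).** *Let the columns $x_k^*$ be i.i.d. centered Gaussian vectors. Suppose their unknown covariance has rank $r\le q$, and its nonzero eigenvalues are within a factor $\kappa^2$ of each other. If $\kappa r\le N^c$ and*
$$m_0,\ m_1\ \ge\ C\Big(\kappa^2\frac{(n+q)r}{q}+L\Big),$$
*then Algorithm 1 recovers $X^*$ with probability at least $1-CN^{-10}-Ce^{-cq}$.*

**Theorem 2.3 (Arbitrary matrices).** *Fix any $X^*$ satisfying (2) and an integer $1\le t\le\lceil\log_2\rho\rceil$. If*
$$m_0\ge(\rho L)^{Ct},\qquad m_1\ge C\rho^{2/t}\Big(\frac{(n+q)\rho}{q}+L\Big),$$
*then Algorithm 1 recovers $X^*$ with probability at least $1-CN^{-10}$. For $t=\lceil\log_2\rho\rceil$, the factor $\rho^{2/t}$ is at most $4$.*

Frames of a slowly changing scene are often all correlated with the first frame. In that case a polynomial overhead suffices.

**Corollary 2.4.** *Suppose that (2) holds and that $|u_1'u_k|\ge\gamma>0$ for all $k$. If $m_0\ge C\gamma^{-4}\rho^4L^2$ and $m_1\ge C(N\rho/q+L)$, then $X^*$ can be recovered with probability at least $1-CN^{-10}$.*

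### C. Discussion of Proof Techniques

Low-order moments of the shared measurements do not determine the row space of an arbitrary matrix. Let $\mathbf e_j$ denote the coordinate vectors, let $r\ge3$, and take the columns
$$\mathbf e_1,\dots,\mathbf e_r,\qquad \mathbf e_1+\mathbf e_2,\ \dots,\ \mathbf e_{r-1}+\mathbf e_r,\qquad \mathbf e_r\pm\mathbf e_1 .$$
Both choices of the last sign satisfy (2) with $\rho=2r$. If any one of the $r$ two-sparse columns is omitted, the two families agree up to an orthogonal map and column signs. Hence no moment involving fewer than $r$ columns distinguishes them.

The proof of Theorem 2.3 uses moments of order only $O(t)$. These determine $G$ on balls of radius about $t$ in the graph of correlated columns. Each ball has a scale at which it grows slowly, and this makes a spectral method on the ball succeed. Its outputs give a reference vector that lies within distance $t+3$ of *every* column in the graph.

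## III. Proof of Theorems 2.2 and 2.3

If $\rho>q$, the hypotheses give $m_1\ge CN$, and PhaseLift recovers each column separately (Fact A.1). We therefore assume $\rho\le q$.

From here on, $m$ is the size of the private batch in use. We take it no larger than required, so $m\le N^C$. Note that $N/\lambda\ge\rho\ge r$. Given weights $\phi_{ik}$, write
$$Y_k=\frac1m\sum_i\phi_{ik}a_{ik}a_{ik}'.$$

### A. Overall Lemmas and Proof of the Theorems

**Claim 3.1.** *Under the assumptions of Theorem 2.3, the shared vectors and one quarter of the private vectors yield, whp and in polynomial time, a row-space estimate of accuracy $\delta_0$.*

**Claim 3.2.** *Under the assumptions of Theorem 2.2, suppose $q\ge Cr$. With the probability stated there, (2) holds with $\rho=2\kappa^2r$, and the shared vectors yield a row-space estimate of accuracy $\delta_0$ in polynomial time.*

**Claim 3.3.** *Assume (2), and fix a row-space estimate of accuracy $\delta_0$. With three independent batches of size $m\ge C(N/\lambda+L)$, Steps 2–5 recover $X^*$ whp.*

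*Proof of Theorems 2.2 and 2.3.* Apply Claim 3.1 or 3.2. Condition on $X^*$ and on the data used so far, and apply Claim 3.3 to the unused private vectors. In the remaining case $q<Cr$ of Theorem 2.2, we have $m_1\ge CN$, and Fact A.1 applies. ∎

The claims rest on the following lemmas.

**Lemma 3.4 (Correlations from magnitudes).** *Let $w\in\mathbb R^d$, $d\le N^C$, be centered Gaussian with standard deviations $\sigma_k>0$ and correlation matrix $G$. Let $0<\tau\le1/2$ and let $t\ge1$ be an integer. From $M\ge(2^t/\tau)^{Ct}L$ independent copies of $|w|$, one can compute the following, whp and in time polynomial in $d$ and $M$:*

1. *Numbers $s_k$ with $|s_k/\sigma_k-1|\le\tau$.*
2. *A graph on $[d]$ that contains every pair with $|G_{kl}|\ge\tau$ and no pair with $|G_{kl}|<\tau/2$.*
3. *For every ball $S$ of radius $t$ in this graph, a correlation matrix $\hat G$ with $\|\hat G-DG_SD\|_{\max}\le3\tau$. Here $G_S$ is the principal submatrix and $D$ is some diagonal sign matrix.*

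**Lemma 3.5.** *Assume (2) and let $\tau\le1/(4\rho)$. Suppose $\hat G$ is symmetric, $\|\hat G-DGD\|_{\max}\le\tau$ for a diagonal sign matrix $D$, and $|s_k/\|x_k^*\|-1|\le\tau$ for all $k$. Let $Q$ contain the top $r$ eigenvectors of $\hat G$. Then $\hat B=Q'\hat G$ and $(s_k)$ form a row-space estimate of accuracy $C\sqrt\rho\,\tau$.*

In the next two lemmas, $U$ is a fixed $n\times r$ basis matrix, $0<\eta<1$, and $m\ge C\eta^{-2}(N/\lambda+L)$.

**Lemma 3.6 (Weighted isometry).** *Fix $S\subseteq[q]$ and a matrix $F=[f_k]_{k\in S}$ with at most $q$ rows, $\|F\|\le1$ and $\|f_k\|\le9/\sqrt\lambda$. Let $\phi_{ik}=\phi_k(U'a_{ik})$ for fixed functions $\phi_k$ with values in $[-1,1]$. Whp, for all $H=[h_k]=UP+WF$ with $U'W=0$,*
$$\Big|\sum_{k\in S}h_k'(Y_k-\mathbb EY_k)h_k\Big|\le\eta\,(\|P\|_F^2+\|W\|_F^2).$$

For the last lemma, let $\xi\sim\mathcal N(0,1)$. Define $\phi^\circ(x)=1$ if $x^2$ is below the median of $\chi_3^2$, and $\phi^\circ(x)=-1$ otherwise. Since $\mathbb E[\xi^2\mathbb 1\{\xi^2\le x\}]=\Pr(\chi_3^2\le x)$, and this median exceeds $1.5^2$,
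$$\mathbb E[\phi^\circ(\xi)\xi^2]=0,\qquad c_0:=\mathbb E\phi^\circ(\xi)>0.7 . \tag{5}$$
For $\Psi=[\psi_k]\in\mathbb R^{n\times q}$, define the norm
$$\|\Psi\|_U=\sum_k\|U'\psi_k\|+\sqrt\lambda\,\|(I-UU')\Psi\|_*.$$

**Lemma 3.7.** *Fix $\tilde x_k\in\operatorname{span}(U)$ with norms in $[1/3,3]$, and let $\phi_{ik}=\phi^\circ(a_{ik}'\tilde x_k/\|\tilde x_k\|)$. Whp, for all $\Psi$,*
$$\Big|\frac1m\sum_{ik}\phi_{ik}(a_{ik}'\tilde x_k)(a_{ik}'\psi_k)\Big|\le\eta\|\Psi\|_U,$$
$$\frac1m\sum_{ik}|(a_{ik}'\tilde x_k)(a_{ik}'\psi_k)|\ge\frac15\sum_k\|\psi_k\|-\eta\|\Psi\|_U .$$

*Proof of Corollary 2.4.* Choose the column signs so that $G_{1k}>0$. For distinct $1,k,l$,
$$G_{kl}=\frac{G_{1k}G_{kl}G_{l1}}{\sqrt{G_{1k}^2G_{1l}^2}}.$$
By (11) in the Appendix, with $\ell=3$, the triple products and the squares can be estimated to within $C\sqrt{L/m_0}$. The column norms can be estimated to the same relative accuracy. This gives $G$ to within $C\gamma^{-2}\sqrt{L/m_0}\le c\delta_0/\sqrt\rho$. Now apply Lemma 3.5 and Claim 3.3. ∎

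### B. Proof of Claim 3.1

*1) Local correlation matrices.* Apply Lemma 3.4 to half of the shared measurements, with radius $t+1$ and threshold $\tau_1=c\rho^{-2}$. Let $J$ be a maximal independent set of the resulting graph. Every column is in $J$ or adjacent to it. Also $|J|\le r$, since any $r+1$ of its columns would have a strictly diagonally dominant Gram matrix.

Fix $j\in J$. Let $S_l$ be the ball of radius $l$ around $j$, and put $S=S_{t+1}$. Changing column signs does not affect the data, so we may assume $\|\hat G-G_S\|_{\max}\le3\tau_1$. Define
$$K=G_S(G_S+\lambda I)^{-1},\qquad \hat K=\hat G(\hat G+\lambda I)^{-1},\qquad F=\hat K^{1/2}.$$
Then $\|F\|\le1$ and $\|f_k\|^2=\hat K_{kk}\le1/\lambda$. The resolvent identity gives $\|\hat K-K\|\le3q\tau_1/\lambda=3\rho\tau_1$.

Let $\Phi(W)=\sum_{k\in S}(u_k'Wf_k)^2$. The vectors $u_k\otimes f_k$ have Gram matrix $G_S\circ\hat K$. Entrywise multiplication by a correlation matrix does not increase the operator norm. Therefore
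$$\max_{\|W\|_F=1}\Phi(W)=\|G_S\circ\hat K\|\ge\|G_S\circ K\|-3\rho\tau_1 . \tag{6}$$

*2) Each ball has a large eigenvalue.* We show that
$$\|G_S\circ K\|\ge\omega:=(2\rho)^{-1/t}/16 . \tag{7}$$

By (2), $\sum_kG_{jk}^2\ge\lambda$. Hence $|S_1|\ge\lambda-q\tau_1^2\ge q/(2\rho)$. As $|S_{t+1}|\le q$, some $l\in[t]$ satisfies
$$|S_{l+1}|\le(2\rho)^{1/t}|S_l|.$$

Write $\Sigma_T=\sum_{k\in T}u_ku_k'$. Let $R$ be the spectral projector of $\Sigma_{S_l}$ onto the eigenvalues that are at least $|S_l|/(2r)$. The other eigenvalues sum to at most $|S_l|/2$. Thus $\sum_{k\in S_l}u_k'Ru_k\ge|S_l|/2$, and Cauchy–Schwarz gives
$$\sum_{k\in S}(u_k'Ru_k)^2\ge|S_l|/4 .$$

We also have $R\preceq(2r/|S_l|)\Sigma_{S_l}$. A column $k\notin S_{l+1}$ has no neighbor in $S_l$, so $u_k'Ru_k\le2r\tau_1^2$. Consequently
$$\operatorname{tr}(R\Sigma_{[q]})\le|S_{l+1}|+2qr\tau_1^2\le2|S_{l+1}|.$$

The matrix $K$ is the Gram matrix of the vectors $\tilde u_k=(\Sigma_S+\lambda I)^{-1/2}u_k$. Hence
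$$\|G_S\circ K\|=\max_{W\ne0}\frac{\sum_{k\in S}(u_k'W\tilde u_k)^2}{\|W\|_F^2}.$$
Take $W=R(\Sigma_S+\lambda I)^{1/2}$. The numerator is at least $|S_l|/4$. The range of $R$ lies in $\operatorname{span}(U^*)$, so (2) bounds the denominator by $2\operatorname{tr}(R\Sigma_{[q]})\le4|S_{l+1}|$. This proves (7).

*3) The spectral step.* Let $\nu$ be the median of $|\xi|$. On a private batch, take $\phi_{ik}=\operatorname{sign}(y_{ik}/s_k-\nu)$. Then
$$\|\mathbb EY_k-c_1u_ku_k'\|\le C\tau_1,\qquad c_1:=\mathbb E[\operatorname{sign}(|\xi|-\nu)\xi^2]>0.$$
Let $W_j$ maximize $\sum_{k\in S}(Wf_k)'Y_k(Wf_k)$ over $\|W\|_F=1$. This is an eigenvector computation.

Apply Lemma 3.6 with $U=U^*$ and $\eta=c\omega$, splitting $W$ into its parts inside and orthogonal to $\operatorname{span}(U^*)$. The hypothesis on $m_1$ permits this value of $\eta$. Since $\omega\ge1/(32\rho)$, the objective is uniformly within $c_1\omega/8$ of $c_1\Phi(W)$.

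By (6) and (7), $\max\Phi\ge\omega/2$. Hence $\Phi(W_j)\ge\omega/4$. On the other hand, $\Phi(W_j)\le\rho\max_{k\in S}\|W_j'u_k\|^2$. So some column $k_j$, within distance $t+1$ of $j$, satisfies
$$\|W_j'u_{k_j}\|\ge c/\rho .$$
Whp this holds for all $j\in J$.

*4) The reference vector.* Draw independent standard Gaussian vectors $\gamma_j$, and set $v=\sum_{j\in J}W_j\gamma_j$. Then $\mathbb E\|v\|^2\le r$, and each $v'u_{k_j}$ is Gaussian with standard deviation at least $c/\rho$. With probability at least $1/2$, we have both $\|v\|\le2\sqrt r$ and $|v'u_{k_j}|\ge c/(r\rho)$ for all $j$. In that case $v$ has absolute correlation at least $c\rho^{-5/2}$ with every $u_{k_j}$.

Draw $\lceil CL\rceil$ such vectors, so that whp one of them has this property, and append them to $X^*$ as extra columns. We can compute their shared measurements, because we know these vectors and the $a_i$.

Apply Lemma 3.4 to the second half of the shared measurements, with radius $t+3$ and threshold $\tau_2=c\rho^{-5/2}L^{-1/2}$. For small enough $c$, the new graph contains the old one, and the good vector $v$ is adjacent to every $k_j$. Every original column is then within distance $1+(t+1)+1$ of $v$.

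Thus some ball of radius $t+3$ contains all the original columns, and we can find it by inspection. It gives $G$, up to column signs, to within $3\tau_2$. Lemma 3.5 yields accuracy $C\sqrt\rho\,\tau_2\le\delta_0$. Since $2^t\le2\rho$, both uses of Lemma 3.4 need at most $(\rho L)^{Ct}$ shared vectors. ∎

### C. Proof of Claim 3.2

Write $x_k^*=U^*\Lambda\xi_k$, where $\xi_k\sim\mathcal N(0,I_r)$ and $\Lambda\succ0$ has condition number at most $\kappa$. By [16, Thm. 4.6.1], with probability at least $1-2e^{-cq}$,
$$\sum_k\xi_k\xi_k'/\|\xi_k\|^2\succeq\frac q{2r}I.$$
This implies (2) with $\rho=2\kappa^2r$.

A vector $\Lambda\xi_k$ has absolute correlation at least $c/(\kappa\sqrt r)$ with any fixed nonzero vector in $\mathbb R^r$, with probability at least $3/4$. Among $d$ independent such vectors, every pair therefore has a common neighbor at this level, except with probability $d^22^{2-d}$. In that case one ball of radius $2$ covers the whole graph.

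Put $\tau=(2\kappa rL)^{-C}$ with $C$ large. Let $M_0$ be the number of samples that Lemma 3.4 needs for this $\tau$ and radius $2$. Since $\kappa r\le N^c$, we have $M_0^2\le CN$.

*Case $q\le M_0$.* Here $m_0\ge CN/q\ge M_0$. Lemmas 3.4 and 3.5 give the claim.

*Case $q>M_0$.* We exchange the roles of rows and columns. Use $d=\lceil C(r+L)\rceil$ shared vectors, and let $Z\in\mathbb R^{d\times r}$ have rows $z_i'=a_i'U^*$. Whp, the singular values of $Z/\sqrt d$ lie in $[0.9,1.1]$, Fact A.1 holds for the $z_i$, and the graph of the vectors $\Lambda z_i$ has diameter at most $2$.

Given $Z$, the $q$ shared measurement columns are the magnitudes of i.i.d. Gaussian vectors with covariance $\Gamma=Z\Lambda^2Z'$. Lemma 3.4 gives $\hat\Gamma$ with
$$\|\hat\Gamma-D\Gamma D\|\le Cd\tau\|\Gamma\|.$$
Let $\hat Q$ contain its top $r$ eigenvectors. The $r$-th eigenvalue of $\Gamma$ is at least $\|\Gamma\|/(2\kappa^2)$. By the Davis–Kahan theorem, some basis matrix $Q$ for the range of $DZ$ satisfies
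$$\|\hat Q-Q\|\le\tau':=C\kappa^2d\tau.$$

Write $DZ=\sqrt d\,QT$ and $p_k=TU^{*\prime}x_k^*$. The singular values of $T$ lie in $[0.9,1.1]$, and the shared measurements of column $k$ are $|\sqrt d\,Qp_k|$. A change of variables shows that (10) also holds for the rows of $\sqrt d\,Q$.

Run PhaseLift on these measurements with the rows of $\sqrt d\,\hat Q$. Replacing $Q$ by $\hat Q$ changes the average loss at a matrix $M$ by at most
$$\|M\|\,\|\hat Q-Q\|_F\,(\|\hat Q\|_F+\|Q\|_F)\le2r\tau'\|M\|.$$
Hence the minimizer satisfies $\|\hat M-p_kp_k'\|_F\le Cr\tau'(\|\hat M\|+\|p_k\|^2)$. Since $r\tau'$ is small, the output $\hat p_k$ obeys $\operatorname{dist}(\hat p_k,p_k)\le Cr\tau'\|p_k\|$.

Take $s_k=\|\hat p_k\|$, $\hat b_k=\hat p_k/s_k$ and $\tilde V=U^*T^{-1}$. The accuracy is $Cr\tau'\le\delta_0$. ∎

### D. Proof of Claim 3.3

Let $\tilde X=\tilde V\hat B$, and choose $x_k=\pm x_k^*/s_k$ so that $\|x_k-\tilde x_k\|\le\delta_0$. The rescaled data are measurements of $X=[x_k]$. Its column norms lie in $[1/2,2]$, and $\sigma_r(X)\ge\sqrt\lambda/2$.

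It follows that $\|\tilde x_k\|\in[1/3,3]$ and $\sigma_r(\tilde X)\ge\sqrt\lambda/3$. We can therefore write $\tilde X=UTB$, where $U$ is a basis matrix and
$$\|T^{-1}\|\le3/\sqrt\lambda,\qquad \|b_k\|\le9/\sqrt\lambda.$$

*1) The semidefinite program.* The choice $Z_k=\tilde x_k\tilde x_k'$ is feasible in (3). By Cauchy–Schwarz, its cost is whp at most $Cmq\delta_0$. So the minimizer satisfies
$$\mathrm{Res}:=\frac1m\sum_{ik}|a_{ik}'(Z_k-\tilde x_k\tilde x_k')a_{ik}|\le Cq\delta_0 .$$

Factoring $\mathcal Z$ gives $n\times r$ matrices $V_j$ with $Z_k=\sum_jV_jb_kb_k'V_j'$. Write $V_jb_k=\alpha_{jk}\tilde x_k+h_{jk}$ with $h_{jk}\perp\tilde x_k$. Then
$$Z_k-\tilde x_k\tilde x_k'=\tilde x_k\psi_k'+\psi_k\tilde x_k'+\sum_jh_{jk}h_{jk}', \tag{8}$$
where
$$\psi_k=\tfrac12\Big(\sum_j\alpha_{jk}^2-1\Big)\tilde x_k+\sum_j\alpha_{jk}h_{jk}.$$
Put $H_j=[h_{jk}]_k$, $\mathrm{Term1}=\sum_k\|\psi_k\|$ and $\mathrm{Term2}=\sum_j\|H_j\|_F^2$.

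The matrix $\Psi$ need not have low rank. The key point is that, nevertheless,
$$\|\Psi\|_U\le10\,(\mathrm{Term1}+\mathrm{Term2}). \tag{9}$$

To prove this, let $D_j=\operatorname{diag}(\alpha_{jk})_k$, $W_j=(I-UU')V_j$ and $P_j=U'H_j$. Then
$$H_j=UP_j+W_jB,\qquad \Psi^\perp:=(I-UU')\Psi=\sum_jW_jBD_j.$$
Since $P_j=U'V_jB-TBD_j$, we have
$$BD_j(I-B'B)=-T^{-1}P_j(I-B'B).$$
Therefore
$$\|\Psi^\perp(I-B'B)\|_*\le\frac3{\sqrt\lambda}\sum_j\|W_j\|_F\|P_j\|_F\le\frac{3\,\mathrm{Term2}}{\sqrt\lambda}.$$
Also $\|\Psi^\perp B'B\|_*\le\sum_k\|\psi_k\|\|b_k\|\le9\,\mathrm{Term1}/\sqrt\lambda$. These two bounds give (9).

Now apply Lemmas 3.6 and 3.7 with $F=B$ and $\eta=10^{-3}$. For the weights of Lemma 3.7, (5) gives $h_{jk}'(\mathbb EY_k)h_{jk}=c_0\|h_{jk}\|^2$. Testing (8) against these weights yields
$$\mathrm{Res}\ge(c_0-\eta)\,\mathrm{Term2}-2\eta\|\Psi\|_U .$$
The triangle inequality, with Lemma 3.6 for the weights $\phi_{ik}=1$, yields
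$$\mathrm{Res}\ge\tfrac25\,\mathrm{Term1}-2\eta\|\Psi\|_U-(1+\eta)\,\mathrm{Term2}.$$
Add twice the first inequality to the second, and use (9):
$$3\,\mathrm{Res}\ge(0.4-63\eta)(\mathrm{Term1}+\mathrm{Term2}).$$

By (8), $\|\sum_kZ_k-XX'\|\le Cq\delta_0$. The Davis–Kahan theorem now gives
$$\|(I-U_0U_0')U^*\|\le C\rho\delta_0.$$

*2) Coefficients and signs.* In Step 3, the data are measurements of $U_0'x_k$ whose average intensity error is whp at most $C\rho\delta_0$. By Fact A.1, after changing the signs of some $x_k$, we have $\|x_k-x_k^0\|\le\delta_1$ for all $k$.

Since $\delta_1\le c/\sqrt{\rho L}$, we get $\|x_k^0\|\in[1/3,3]$ and $\sigma_r(P_0)\ge\sqrt\lambda/3$. On the last batch, whp,
$$|a_{ik}'(x_k-x_k^0)|\le C\delta_1\sqrt L<1/3\quad\text{for all }i,k.$$
So every retained measurement receives its correct sign, and $\tilde y=\mathcal A(X)$.

*3) Refinement.* Define
$$E^\star=U_0'X-P_0,\qquad V^\star=(I-U_0U_0')U^*(U_0'U^*)^{-1}.$$
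Then $X=(U_0+V^\star)(P_0+E^\star)$ and $\|V^\star\|\le\delta_1$. The pair $(V^\star,E^\star)$ is feasible in (4).

For a feasible pair $(V,E)$, put $\Delta=U_0(E-E^\star)+(V-V^\star)P_0$. Its two terms are orthogonal, so
$$\|\Delta\|_F^2\ge\|E-E^\star\|_F^2+\tfrac\lambda9\|V-V^\star\|_F^2 .$$

We have $\mathbb E[\chi_{ik}a_{ik}a_{ik}']\succeq0.3I$. Apply Lemma 3.6 with $U=U_0$, $\phi_{ik}=\chi_{ik}$, and $F$ obtained by orthonormalizing the rows of $P_0$. This gives $\|\mathcal A(\Delta)\|\ge\frac12\|\Delta\|_F$ for all such $\Delta$.

The objective (4) equals $\|\mathcal A(V^\star E^\star-VE)-\mathcal A(\Delta^+)\|$. Comparing the minimizer with $(V^\star,E^\star)$ gives
$$\|\Delta^+\|_F\le4\|\mathcal A((V-V^\star)E)\|+4\|\mathcal A(V^\star(E-E^\star))\|.$$

Whp, $\|\sum_{ik}a_{ik}a_{ik}'\|\le Cmq$. The matrix $V^\star$ has $r$ columns and is independent of this batch, so also $\|A_k'V^\star\|\le C\sqrt m\,\delta_1$ for all $k$. Using $\|e_k\|\le\delta_1$, we conclude that
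$$\|\Delta^+\|_F\le C\delta_1\big(\sqrt q\,\|V-V^\star\|_F+\|E-E^\star\|_F\big)\le C\delta_1\sqrt\rho\,\|\Delta\|_F\le\tfrac12\|\Delta\|_F .$$

This holds for all iterations on a single event. Initially $\|\Delta\|_F\le C\sqrt q$. Finally,
$$\|(U_0+V)(P_0+E)-X\|_F=\|\Delta+VE-V^\star E^\star\|_F\le2\|\Delta\|_F.$$

Every optimization problem used is convex. Solving one inexactly only adds its optimization error, up to a constant factor, to the corresponding inequality above. The running time is therefore polynomial. ∎

## IV. Conclusions and Future Work

Sharing some Gaussian measurement vectors across the columns makes LRPR solvable in polynomial time at the order of its parameter count. We proved this for Gaussian columns at every aspect ratio, up to an additive $\log(n+q)$ measurements per column, and for all sufficiently tall incoherent matrices.

The analysis is for real, noise-free data, and the semidefinite program is much slower than alternating minimization. We have not proved a lower bound for the independent design, so we do not claim that sharing is necessary. For worst-case square matrices, the overhead in Theorem 2.3 outweighs the gain. It remains open whether $O(r+L)$ shared vectors suffice for every incoherent matrix, as they do for Gaussian columns when $q$ is large.

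## Appendix: Proofs of the Lemmas from Section III

### A. Two Known Results

**Fact A.1** ([5, Thm. 1.3 and Sec. 2.3]). *Let $z_1,\dots,z_m$ be i.i.d. $\mathcal N(0,I_d)$ with $m\ge Cd$. With probability at least $1-Ce^{-cm}$, for all $p\in\mathbb R^d$ and all $M\succeq0$,*
$$\|M-pp'\|_F\le\frac Cm\sum_i|z_i'(M-pp')z_i| . \tag{10}$$
*The scaled top eigenvector $\hat p$ of $M$ satisfies $\operatorname{dist}(\hat p,p)\le C\|M-pp'\|_F/\|p\|$.*

**Fact A.2** ([6, Cor. 2.2 and Lem. 2.5]). *Let $M$ be a centered matrix with jointly Gaussian entries and dimensions at most $N^C$. Put*
$$\sigma^2=\max(\|\mathbb EMM'\|,\|\mathbb EM'M\|),\qquad v^2=\sup_{\|T\|_F=1}\mathbb E\langle M,T\rangle^2.$$
*Then $\Pr\{\|M\|>C(\sigma+vL^{3/2}+vs)\}\le e^{-s^2}$ for all $s\ge0$.*

Below, $p$ is a large constant multiple of $L$, and $\|M\|_{(p)}=(\mathbb E\|M\|^p)^{1/p}$. Since $L^3\le CN$, Fact A.2 gives $\|M\|_{(p)}\le C(\sigma+v\sqrt N)$. By Markov's inequality, a bound on the $p$-th moment gives the same bound whp, up to a factor $e$.

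### B. Proof of Lemma 3.4

*Moments.* Put $\ell=2t+1$. For $3\le|T|\le\ell$, let $c_T(G)$ be the sum of $\prod_{e\in\mathcal C}G_e$ over the undirected cycles $\mathcal C$ with vertex set $T$. By Wick's formula, the joint cumulant of $(w_k^2/\sigma_k^2)_{k\in T}$ is $2^{|T|}c_T(G)$. For a pair it is $2G_{kl}^2$.

The products $\prod_{k\in T}w_k^2/\sigma_k^2$ have second moments at most $(4\ell)^{2\ell}$. Estimate the unnormalized moments by medians of means, divide by the estimated variances, and apply the moment–cumulant formula. Whp, this estimates every $c_T(G)$, every $G_{kl}^2$ and, in relative terms, every $\sigma_k$, with error at most
$$\ell^{C\ell}\sqrt{L/M}, \tag{11}$$
whenever this quantity is below one.

Set $\theta=8^{-\ell}$ and $\zeta=(\theta\tau/2)^\ell/(5\,\ell!)$. Our bound on $M$ makes (11) at most $\zeta^2$. We thus have $\hat g_{kl}\in[0,1]$ and $\hat c_T$ within $\zeta$ of $|G_{kl}|$ and $c_T(G)$, respectively. Joining $k$ and $l$ when $\hat g_{kl}\ge3\tau/4$ proves parts 1 and 2.

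*Signs of short cycles.* Let $\mathcal C_0$ be a cycle of this graph with vertex set $T_0$, where $|T_0|\le\ell$. Search for a sign pattern $\pi$ on the pairs of $T_0$ such that
$$|c_T(\pi\circ\hat g)-\hat c_T|\le2\,\ell!\,\zeta\quad\text{for all }T\subseteq T_0,\ |T|\ge3 .$$
The search takes time $2^{O(\ell^2)}\le M^C$. On entries in $[-1,1]$, each $c_T$ is $\ell!$-Lipschitz for $\|\cdot\|_{\max}$. Hence the true signs pass the test. Moreover, any $\pi$ that passes gives a matrix $H=\pi\circ|G|$ with
$$|c_T(H)-c_T(G)|\le4\,\ell!\,\zeta<(\theta\tau/2)^\ell . \tag{12}$$

We claim that $H$ and $G$ give $\mathcal C_0$ the same sign. Write $H_e=\varepsilon_eG_e$ with $\varepsilon_e=\pm1$. For a path or cycle $P$, put $\varepsilon(P)=\prod_{e\in P}\varepsilon_e$ and $\operatorname{wt}(P)=\prod_{e\in P}|G_e|$. Call a cycle of the complete graph on $T_0$ *bad* if $\varepsilon(\mathcal C)=-1$.

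Suppose $\mathcal C_0$ is bad. Choose a bad cycle $\mathcal C$ that maximizes $\theta^{|\mathcal C|}\operatorname{wt}(\mathcal C)$, and let $T$ be its vertex set. Comparison with $\mathcal C_0$ shows that $\operatorname{wt}(\mathcal C)\ge(\theta\tau/2)^\ell$.

A chord $f$ splits $\mathcal C$ into two arcs. Exactly one of them, $P_f$, has $\varepsilon(P_f)=\varepsilon_f$. Replacing that arc by $f$ gives another bad cycle, so maximality implies
$$|G_f|\le\theta^{|P_f|-1}\operatorname{wt}(P_f).$$
Here $|P_f|$ is the number of edges of the arc. For an edge $f$ of $\mathcal C$, put $P_f=f$.

Let $\mathcal C'\ne\mathcal C$ be a bad cycle with vertex set $T$. Replacing each of its edges $f$ by $P_f$ gives a closed walk on $\mathcal C$ of sign $-1$. A closed walk on a cycle uses all edges with the same parity, and the sign forces this parity to be odd. So the walk covers $\mathcal C$. Since $|G_e|\le1$,
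$$\operatorname{wt}(\mathcal C')\le\theta^{\sum_{f\in\mathcal C'}(|P_f|-1)}\operatorname{wt}(\mathcal C).$$

Starting from a fixed vertex, $\mathcal C'$ is determined by the directions and lengths of its arcs. At least one of these lengths exceeds one. Hence
$$\sum_{\mathcal C'}\operatorname{wt}(\mathcal C')\le2^\ell\big((1-\theta)^{-\ell}-1\big)\operatorname{wt}(\mathcal C)\le\tfrac12\operatorname{wt}(\mathcal C).$$
The difference $c_T(G)-c_T(H)$ is twice the sum of $\prod_eG_e$ over the bad cycles on $T$. Its absolute value is therefore at least $\operatorname{wt}(\mathcal C)$. This contradicts (12) and proves the claim.

*Assembling a ball.* Take a breadth-first tree of $S$, and choose $D$ so that $DG_SD$ is positive on the tree. Every other edge inside $S$ closes a cycle of length at most $2t+1$. The sign of that cycle is the sign of the edge in $DG_SD$.

Put these signs on the numbers $\hat g_{kl}$, put zeros on the non-edges, and put ones on the diagonal. The result is entrywise within $\tau$ of $DG_SD$. Semidefinite programming then finds a correlation matrix $\hat G$ within $2\tau$ of it, which proves part 3. ∎

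### C. Proof of Lemma 3.5

Absorb $D$ into the columns. Since $\|\hat G-G\|\le q\tau$,
$$\sigma_r(\bar XQ)^2\ge\lambda-2q\tau\ge\lambda/2.$$
Thus $\bar XQ$ has the same column space as $\bar X$. Let $\tilde V$ be the pseudoinverse of $(\bar XQ)'$. Then $\tilde VQ'G=\bar X$ and $\|\tilde V\|\le\sqrt{2/\lambda}$.

Each column of $\hat G-G$ has norm at most $\sqrt q\,\tau$, so $\|\tilde V\hat b_k-u_k\|\le\sqrt{2\rho}\,\tau$. Finally, $\|u_k-x_k^*/s_k\|\le2\tau$. ∎

### D. Proof of Lemma 3.6

Put $z_{ik}=U'a_{ik}$ and $g_{ik}=U_\perp'a_{ik}$, where $[U,U_\perp]$ is orthogonal. These vectors are independent, and the weights depend only on the $z_{ik}$. Let $\beta=81/\lambda$.

Bernstein's inequality and a net of the sphere in $\mathbb R^r$ show the following, whp and for every $k$. Both $\frac1m\sum_i\phi_{ik}z_{ik}z_{ik}'$ and $\frac1m\sum_i\phi_{ik}$ are within $\eta/4$ of their means, and $\|\sum_iz_{ik}z_{ik}'\|\le4m$. Condition on such $z_{ik}$. It remains to bound the cross term and the matrix
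$$\mathcal R=\frac1m\sum_{ik}\phi_{ik}(g_{ik}g_{ik}'-I)\otimes f_kf_k'.$$

Let $\mathcal G_d$ have rows $(\gamma_{ik}\otimes f_k)'$ for $i\le d$ and $k\in S$, where the $\gamma_{ik}\in\mathbb R^{n-r}$ are independent standard Gaussian vectors. Its parameters satisfy $\sigma^2\le\max(d,n\beta)$ and $v^2\le\beta$. Hence
$$\|\mathcal G_d\|_{(p)}\le C(\sqrt d+\sqrt{N\beta}). \tag{13}$$

*The cross term.* The matrix $\sum_i\phi_{ik}z_{ik}g_{ik}'$ has the law of $(\sum_i\phi_{ik}^2z_{ik}z_{ik}')^{1/2}$ times an $r\times(n-r)$ standard Gaussian matrix, independently over $k$. So the cross term is at most
$$4m^{-1/2}\|\mathcal G_r\|\,\|P\|_F\|W\|_F.$$
By (13), this is whp at most $\frac\eta4(\|P\|_F^2+\|W\|_F^2)$.

*The matrix $\mathcal R$.* By Jensen's inequality, replacing $I$ by $\tilde g_{ik}\tilde g_{ik}'$, for independent copies $\tilde g_{ik}$, can only increase $\|\mathcal R\|_{(p)}$. The vectors $\gamma,\tilde\gamma=(g\pm\tilde g)/\sqrt2$ are independent standard Gaussians, and $gg'-\tilde g\tilde g'=\gamma\tilde\gamma'+\tilde\gamma\gamma'$. Therefore
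$$\|\mathcal R\|_{(p)}\le\frac2m\|M\|_{(p)},\qquad M=\sum_{ik}\phi_{ik}(\gamma_{ik}\otimes f_k)(\tilde\gamma_{ik}\otimes f_k)'.$$

Given the $\gamma_{ik}$, the matrix $M$ is Gaussian, with
$$\|\mathbb EMM'\|\le n\beta\|\mathcal G_m\|^2,\qquad \|\mathbb EM'M\|\le m\beta\max_{ik}\|\gamma_{ik}\|^2,\qquad v^2\le\beta\|\mathcal G_m\|^2 .$$
The last bound follows from $\mathbb E\langle M,T\rangle^2\le\beta\|\mathcal G_mT\|_F^2$.

Apply Fact A.2 conditionally. Then use (13), the inequality $N\beta\le m$, and the bound $C\sqrt N$ on the $L^p$ norm of $\max_{ik}\|\gamma_{ik}\|$. This gives $\|M\|_{(p)}\le C\sqrt{N\beta m}$. Thus, whp, $\|\mathcal R\|\le C\sqrt{N\beta/m}\le\eta/4$. ∎

### E. Proof of Lemma 3.7

The first sum has mean zero by (5). For the second,
$$\mathbb E|(a'\tilde x_k)(a'\psi_k)|\ge\tfrac2\pi\|\tilde x_k\|\|\psi_k\|\ge\tfrac15\|\psi_k\|.$$
It therefore suffices to bound the deviation of each sum from its mean, uniformly over $\|\Psi\|_U\le1$.

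Let $\varepsilon_{ik}$ be independent random signs, and let $\Xi$ have columns
$$\Xi_k=\frac1m\sum_i\varepsilon_{ik}(a_{ik}'\tilde x_k)a_{ik}.$$
By symmetrization and contraction [17, Lem. 6.3 and Thm. 4.12], the $L^p$ norm of either supremum is at most four times that of
$$\sup_{\|\Psi\|_U\le1}\langle\Xi,\Psi\rangle=\max\Big\{\max_k\|U'\Xi_k\|,\ \lambda^{-1/2}\|U_\perp'\Xi\|\Big\}.$$

Bernstein's inequality and a net in $\mathbb R^r$ bound the $L^p$ norm of the first entry by $C\sqrt{(r+L)/m}$.

For the second entry, condition on the signs and on the vectors $U'a_{ik}$. Then $U_\perp'\Xi$ is a standard Gaussian matrix whose $k$-th column is multiplied by $\frac1m(\sum_i(a_{ik}'\tilde x_k)^2)^{1/2}$. Hence the second entry has $L^p$ norm at most $C\sqrt{N/(\lambda m)}$.

Both bounds are at most $c\eta$, and Markov's inequality completes the proof. ∎
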